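\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}

\title{\bfseries Lipschitz Stable Tomography of Mixed States\\ in Infinite Dimension Requires Exactly Five Observables}
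\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Determining an arbitrary quantum state on $\C^d$ takes $d+1$ projective measurements. We show that on a separable infinite-dimensional Hilbert space, five fixed projective measurements determine every state, pure or mixed, with a Lipschitz error bound in the Hilbert--Schmidt norm. We also show that no four admit such a bound, even in the operator norm. The Hilbert--Schmidt norm is the strongest Schatten norm in which any finite family of measurements can be Lipschitz stable. The upper bound comes from a version of Naimark's theorem that does not enlarge the space: every POVM $M$ on such a space can be written as $100(E_1+E_2+E_3-E_4-E_5)$, where the $E_i$ are projective measurements with one extra outcome that is discarded. The number five is optimal here as well, even if arbitrary bounded linear post-processing is allowed.

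\vspace{1em}
\noindent\textbf{Keywords:} quantum tomography; phase retrieval; stability; projective measurements; Naimark dilation; ultrapowers.
\end{abstract}

\section{Introduction}

\subsection{The stable tomography problem}
Throughout, $\cH$ is a separable infinite-dimensional complex Hilbert space. A \emph{state} is a positive operator $\rho$ on $\cH$ of trace one. A measurement is described by a positive operator-valued measure (POVM) $M$ on a standard Borel space $\Omega$, with $M(\Omega)=I$. Its outcome distribution in the state $\rho$ is
\[
 \mu^M_\rho(\Delta)=\Tr\bigl(\rho M(\Delta)\bigr),\qquad \Delta\subset\Omega\ \text{Borel}.
\]
We reserve the word \emph{observable} for a POVM whose values are orthogonal projections. Spectral measures of self-adjoint operators are observables, and so are measurements in orthonormal bases. Restricted to pure states $\rho=xx^*$, the recovery of $\rho$ from such distributions is the phase retrieval problem.

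Outcome distributions are only ever known approximately, so uniqueness should come with an error bound. We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|_{\TV}$ for the total variation norm.

\begin{definition}\label{def:stable}
Let $1\le p\le\infty$. A family of POVMs $M_1,\ldots,M_N$ is \emph{$p$-stable} if there is a constant $C$ such that
\[
 \|\rho-\sigma\|_p\le C\sum_{i=1}^N\bigl\|\mu^{M_i}_\rho-\mu^{M_i}_\sigma\bigr\|_{\TV}
 \qquad\text{for all states }\rho,\sigma.
\]
\end{definition}

The requirement is weakest for the operator norm, $p=\infty$. No bound on rank or energy is imposed on the states.

\medskip
\noindent\textbf{Problem 1:} \textit{Can finitely many observables on $\cH$ be $p$-stable, and if so, how many are needed?}

\subsection{Motivation and related work}
Three lines of work lead to this problem.

The first counts measurement settings in finite dimension. Carmeli, Heinosaari, Schultz and Toigo \cite{Carmeli15} showed that the least number of orthonormal bases distinguishing all pure states on $\C^d$ is four when $d=3$ or $d\ge5$. Huang and Kim \cite{HK} settled the last case $d=4$, where the answer is again four, by an obstruction that is specific to rank-one outcomes. For arbitrary states on $\C^d$ the answer is $d+1$; see \cite{Carmeli15}. This growth suggests that Problem 1 has a negative answer.

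The second is the infinite-dimensional problem for pure states, which goes back to Pauli and to a conjecture of Wright \cite{Vogt,JR}. Liehr, Omer, Pineau and Taylor \cite{LOPT} recently proved that two observables on $L^2(\R)$ can determine every pure state, that no two do so stably, and that three suitable ones do so with an error bound uniform over all pure states. This is the closest earlier work. Several familiar kinds of measurement fail already for pure states. No finite family of quadratures determines them \cite{FH}, and no discrete frame does so with uniform stability \cite{CCD}.

The third compares general POVMs with observables. In $\C^d$, measuring in a random basis is $2$-stable with a constant independent of $d$ \cite{AE,MWW}, and randomized bases give the dimension-free guarantees of classical shadows \cite{HKP}. The number of settings in these schemes grows with $d$. Naimark's theorem realizes any POVM by one observable, but on a larger space, and it presupposes that the state lies in a prescribed subspace. This has motivated the simulation of POVMs by projective measurements on the original space \cite{OGWA,KO}, where again the number of projective measurements is not bounded independently of the dimension.

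\subsection{Our contributions}
We solve Problem 1 for every $p$. The positive part follows from a decomposition of arbitrary POVMs.

\begin{theorem}\label{thm:five}
For every POVM $M$ on $\cH$ with outcome space $\Omega$, there are observables $E_1,\ldots,E_5$ on $\cH$, with outcome space $\Omega\sqcup\{\ast\}$, such that
\begin{equation}\label{eq:five}
 M(\Delta)=100\,\bigl(E_1(\Delta)+E_2(\Delta)+E_3(\Delta)-E_4(\Delta)-E_5(\Delta)\bigr)
\end{equation}
for every Borel set $\Delta\subset\Omega$.
\end{theorem}

The matching lower bound makes no assumption on the spectra or multiplicities of the observables.

\begin{theorem}\label{thm:four}
No family of four or fewer observables on $\cH$ is $\infty$-stable.
\end{theorem}

\begin{corollary}\label{cor:exact}
For $2\le p\le\infty$, the least size of a $p$-stable family of observables on $\cH$ is exactly five, and one can take $C=300$. For $1\le p<2$, no finite family of POVMs is $p$-stable.
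\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:five} to the Gaussian POVM of Lemma~\ref{lem:gauss}, which is $2$-stable with constant $3$. The resulting observables are $2$-stable with constant $300$. Since $\|\cdot\|_\infty\le\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$, the first assertion follows from Theorem~\ref{thm:four}. The second is Lemma~\ref{lem:limit}.
\end{proof}

The same example shows that Theorem~\ref{thm:five} is optimal under much more liberal post-processing. Suppose that the Gaussian POVM satisfied $\mu^M_\rho=\sum_{i=1}^4L_i\mu^{E_i}_\rho$ for all $\rho$, with bounded linear maps $L_i$ between spaces of measures. Then $E_1,\ldots,E_4$ would be $2$-stable, which Theorem~\ref{thm:four} forbids.

The five observables can be put in the form used in the Pauli problem. For a state $\rho=\sum_k\lambda_k\psi_k\psi_k^*$ on $L^2(\R)$, let $d_\rho=\sum_k\lambda_k|\psi_k|^2$ be its position density.

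\begin{corollary}\label{cor:pauli}
There are unitary operators $W_1=I,W_2,\ldots,W_5$ on $L^2(\R)$ such that, for all states $\rho,\sigma$,
\[
 \|\rho-\sigma\|_2\le300\sum_{i=1}^5\bigl\|d_{W_i\rho W_i^*}-d_{W_i\sigma W_i^*}\bigr\|_{L^1(\R)}.
\]
\end{corollary}

\begin{proof}
Carry out the construction of Section~\ref{sec:five} with the dilation space $L^2(\gamma)$ of Lemma~\ref{lem:gauss}. On the range of the isometry $U_i$, the observable $E_i$ acts by multiplication by indicator functions on countably many copies of $L^2(\gamma)$. The orthogonal complement of this range is infinite-dimensional, and we identify it with $L^2[0,1]$. The disjoint union of the underlying measure spaces is standard, $\sigma$-finite and atomless. Hence there is a unitary $W_i$ such that every $W_iE_i(\Delta)W_i^*$ is multiplication by an indicator function on $\R$. Thus $E_i$ is a coarse-graining of the position measurement after $W_i$, and the estimate follows. As $\|\cdot\|_2$ is unitarily invariant, we may replace each $W_i$ by $W_iW_1^*$.
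\end{proof}

For discrete measurements, Theorem~\ref{thm:five} says that five orthonormal bases reproduce the intensities of any Parseval frame, however redundant. Put $s_1=s_2=s_3=1$ and $s_4=s_5=-1$.

\begin{corollary}\label{cor:frames}
Let $(f_k)_{k\ge1}$ be a Parseval frame of $\cH$. There are orthonormal bases $\cB_1,\ldots,\cB_5$ of $\cH$, and for each $i$ pairwise disjoint subsets $\cB_{i,k}\subset\cB_i$, such that
\[
 |f_k^*x|^2=100\sum_{i=1}^5s_i\sum_{u\in\cB_{i,k}}|u^*x|^2\qquad\text{for all }x\in\cH,\ k\ge1.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:five} to $M(\{k\})=f_kf_k^*$. Choose orthonormal bases of the ranges of the projections $E_i(\{k\})$ and $E_i(\{\ast\})$.
\end{proof}

Finally, five fixed settings achieve the order of sample complexity proved in \cite{HKP} for random Clifford measurements in finite dimension.

\begin{corollary}\label{cor:shadows}
There are five observables on $\cH$ with the following property. Let $T_1,\ldots,T_m$ be self-adjoint with $\|T_j\|_2\le1$, and let $\varepsilon,\delta\in(0,1)$. For every state $\rho$, all the numbers $\Tr(\rho T_j)$ can be estimated to within $\varepsilon$, with probability at least $1-\delta$, from $O(\varepsilon^{-2}\log(2m/\delta))$ independent outcomes of each observable. The implied constant is absolute.
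\end{corollary}

\begin{proof}
Let $M$ be the Gaussian POVM, and take $E_i$ from \eqref{eq:five}. By Lemma~\ref{lem:gauss}, the functional $\mu^M_X\mapsto\Tr(XT_j)$, defined for self-adjoint trace-class $X$ of trace zero, has norm at most $3$ on a subspace of $L^1(\gamma)$. The Hahn--Banach theorem gives a real Borel function $g_j$ with $|g_j|\le3$, and a constant $c_j$, such that $\Tr(\rho T_j)=c_j+\int g_j\,d\mu^M_\rho$ for every state. Set $g_j(\ast)=0$. If $z_i$ is an outcome of $E_i$, then $100\sum_is_ig_j(z_i)$ has mean $\Tr(\rho T_j)-c_j$ and modulus at most $1500$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\subsection{Organization}
Section~2 fixes notation and recalls dilations and ultrapowers. Section~3 proves the auxiliary lemmas and then Theorems~\ref{thm:five} and~\ref{thm:four}. Section~4 describes the limits of the results and some remaining questions.

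\section{Preliminaries}

\subsection{Notation and conventions}
For vectors $x,y$, the inner product is $y^*x$, and $xy^*$ is the operator $z\mapsto(y^*z)x$. An operator norm without a subscript is $\|\cdot\|_\infty$. For trace-class $X$ we put $\mu^M_X(\Delta)=\Tr(XM(\Delta))$. The total variation norm of a measure with a density is the $L^1$ norm of the density.

A self-adjoint trace-class operator of trace zero is a nonnegative multiple of a difference of two states. Definition~\ref{def:stable} is therefore equivalent to the bound $\|X\|_p\le C\sum_i\|\mu_X^{M_i}\|_{\TV}$ for all such $X$.

\subsection{Basic operator theory: dilations and ultrapowers}
We use Naimark's theorem in the following form \cite{Paulsen}. For every POVM $M$ on $\cH$ there are a Hilbert space $\cK$, an isometry $J:\cH\to\cK$ and an observable $E$ on $\cK$ with $M(\Delta)=J^*E(\Delta)J$. Since the outcome $\sigma$-algebra is countably generated, $\cK$ can be chosen separable.

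Fix a free ultrafilter $\omega$ on $\N$. The ultrapower $\cH_\omega$ is the Hilbert space of bounded sequences $\xi=(\xi_n)$ in $\cH$, with inner product $\eta^*\xi=\lim_{n\to\omega}\eta_n^*\xi_n$, modulo the sequences of norm zero. A bounded sequence of operators $(T_n)$ acts on $\cH_\omega$ term by term, with norm $\lim_{n\to\omega}\|T_n\|$. We identify an operator on $\cH$ with the corresponding constant sequence.

Let $\cH_\omega^0$ be the closed subspace of sequences that tend weakly to zero along $\omega$. Compact operators on $\cH$ vanish on $\cH^0_\omega$. Every bounded self-adjoint operator on $\cH$ has an eigenvector in $\cH^0_\omega$, namely an orthonormal Weyl sequence for a point of its essential spectrum.

\section{Proof of the main results}

\subsection{Overview of the proof}
A dilation of $M$ consists of $M$ together with unwanted blocks. For Theorem~\ref{thm:five} we arrange infinitely many copies of the dilation along a binary tree, so that these blocks cancel everywhere and only the root survives. Cancellation at infinity is classical in decompositions of a single operator; see Pearcy and Topping \cite{PT}. The difficulty here is that the root already fills $\cH$, so the rest of the tree must overlap it. The branching supplies a factor $1/2$, which lets a contraction argument remove the resulting errors.

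For Theorem~\ref{thm:four}, stability forces approximate linear relations among functions of the four observables. In $\cH_\omega$ they become exact. One relation is supported on four subspaces $Y_i$, where $Y_i$ consists of the vectors whose interference with every fixed vector is invisible to the $i$th observable. These subspaces play a part similar to the hyperplanes in \cite{HK}, on which one intensity has vanishing differential. From the relations we produce a nonzero operator of rank at most two that is invisible to all four observables.

\subsection{Auxiliary lemmas}
The first lemma is the Gaussian form of the fourth-moment estimate of \cite{AE,MWW}. Let $\gamma$ be the product of standard complex Gaussian measures on $\C^\N$. Fix an orthonormal basis of $\cH$ and define the isometry $J:\cH\to L^2(\gamma)$ by $(Jx)(z)=\sum_kx_kz_k$. The \emph{Gaussian POVM} is $M(\Delta)=J^*1_\Delta J$.

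\begin{lemma}\label{lem:gauss}
The Gaussian POVM satisfies $\|X\|_2\le3\|\mu^M_X\|_{\TV}$ for every self-adjoint trace-class $X$ of trace zero.
\end{lemma}

\begin{proof}
Write $X=\sum_k\lambda_ku_ku_k^*$ with $(u_k)$ orthonormal. The functions $Ju_k$ are independent standard complex Gaussian variables, and $\mu_X^M$ has density $q=\sum_k\lambda_k(|Ju_k|^2-1)$. Hence
\[
 \E q^2=\|X\|_2^2,\qquad \E q^4=3\|X\|_2^4+6\|X\|_4^4\le9\|X\|_2^4.
\]
H\"older's inequality $\E q^2\le(\E|q|)^{2/3}(\E q^4)^{1/3}$ gives the claim.
\end{proof}

The converse limitation is also a standard averaging argument; compare \cite{MWW}.

\begin{lemma}\label{lem:limit}
For $1\le p<2$, no finite family of POVMs on $\cH$ is $p$-stable.
\end{lemma}

\begin{proof}
Fix a subspace of even dimension $d$. On it, let $X$ be a Haar-random unitary conjugate of a diagonal matrix with entries $\pm1$ and trace zero. The compression of a POVM $M$ to this subspace has the form $m(z)\,d\tau(z)$, where each $m(z)$ is a state and $\tau$ has mass $d$. Unitary conjugation acts irreducibly on the traceless Hermitian matrices, so
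\[
 \E\,\bigl(\Tr(Xm(z))\bigr)^2=\frac{\|X\|_2^2\,\|m(z)-I/d\|_2^2}{d^2-1}\le\frac1{d+1}.
\]
Thus $\E\|\mu_X^M\|_{\TV}\le\sqrt d$. For $N$ POVMs, some choice of $X$ has $\sum_i\|\mu_X^{M_i}\|_{\TV}\le N\sqrt d$, whereas $\|X\|_p=d^{1/p}$. Let $d\to\infty$.
\end{proof}

The last lemma replaces the fact that the eigenvalues of a Hermitian matrix pencil occur in conjugate pairs. It follows from the work of Davis and Rosenthal \cite{DR} on the Sylvester equation, and has a short direct proof.

\begin{lemma}\label{lem:pencil}
Let $\Gamma\ne0$ and $G$ be bounded self-adjoint operators on a Hilbert space, with $\|G\varphi\|\le c\|\Gamma\varphi\|$ for all $\varphi$. Then there are $\lambda\in\C$ and sequences $(\varphi_m)$, $(\varphi_m')$ such that
\[
 \|\Gamma\varphi_m\|=\|\Gamma\varphi'_m\|=1,\qquad
 (G-\lambda\Gamma)\varphi_m\to0,\qquad
 (G-\bar\lambda\Gamma)\varphi'_m\to0.
\]
\end{lemma}

\begin{proof}
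Both operators vanish on $\ker\Gamma$, so we may assume that $\Gamma$ has dense range. Then $G=L\Gamma$ for a bounded operator $L$, and $L\Gamma=\Gamma L^*$. The Banach space $\{Z:LZ=ZL^*\}$ is nonzero and invariant under $Z\mapsto LZ$. This map has an approximate eigenvalue $\lambda$ there. So there are $Z_m$ of norm one in this space with $(L-\lambda)Z_m\to0$. It follows that $Z_m(L^*-\lambda)\to0$, that is, $(L-\bar\lambda)Z_m^*\to0$. Hence neither $L-\lambda$ nor $L-\bar\lambda$ is bounded below. Their approximate null vectors can be taken in the dense subspace $\ran\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:five}}\label{sec:five}
Let $\cK\ne0$ be a separable Hilbert space and put $\cL=\ell^2(\N_0;\cK)$. For a bounded operator $T$ on $\cK$, let $\widehat T$ denote its coordinatewise action on $\cL$ or on $\cL^2=\cL\oplus\cL$.

\begin{proposition}\label{prop:tree}
Let $V:\cK\to\cH$ satisfy $\|V\|\le1/10$. There are isometries $U_1,U_2,U_3:\cL\to\cH$ and $U_4,U_5:\cL^2\to\cH$, with ranges of infinite codimension, such that
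\begin{equation}\label{eq:tree}
 VTV^*=\sum_{i=1}^5s_i\,U_i\widehat TU_i^*\qquad\text{for all bounded $T$ on $\cK$}.
\end{equation}
\end{proposition}

\begin{proof}
Define isometries $e:\cK\to\cL$ and $S:\cL^2\to\cL$ by
\[
 ev=(v,0,0,\ldots),\qquad S(x,y)=(0,x_0,y_0,x_1,y_1,\ldots).
\]
They satisfy
\begin{equation}\label{eq:cuntz}
 SS^*+ee^*=I,\qquad S^*\widehat TS=\widehat T,\qquad S^*\widehat Te=0,\qquad e^*\widehat Te=T.
\end{equation}
Let $\zeta$ be a primitive cube root of unity. For $j=1,2,3$, define $w_j:\cL\to\cL^2$ by $w_jx=(\zeta^jx,\zeta^{2j}x)$. Then
\begin{equation}\label{eq:roots}
 \sum_{j=1}^3w_j=0,\qquad \sum_{j=1}^3w_j\widehat Tw_j^*=3\widehat T.
\end{equation}
Identify $\cH$ unitarily with $\cL^2\oplus\cL^2$, and let $V',V'':\cK\to\cL^2$ be the two components of $V$. For a self-adjoint operator $D$ on $\cL^2$ with $\|D\|\le7/8$, put $R_\pm=(I\pm D)^{1/2}$ and
\[
 U_j=\frac1{\sqrt3}\begin{pmatrix}R_-S^*+V'e^*\\ R_+w_j+V''e^*\end{pmatrix}\quad(j=1,2,3),\qquad
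 U_4=\frac1{\sqrt2}\begin{pmatrix}R_-\\ R_+\end{pmatrix},\qquad
 U_5=\frac1{\sqrt2}\begin{pmatrix}R_-\\ -R_+\end{pmatrix}.
\]
By \eqref{eq:cuntz} and \eqref{eq:roots},
\begin{align*}
 \sum_{j=1}^3U_j\widehat TU_j^*&=VTV^*+\bigl(R_-\widehat TR_-\oplus R_+\widehat TR_+\bigr),\\
 U_4\widehat TU_4^*+U_5\widehat TU_5^*&=R_-\widehat TR_-\oplus R_+\widehat TR_+.
\end{align*}
So \eqref{eq:tree} holds for every $D$. The operators $U_4$ and $U_5$ are isometries because $R_-^2+R_+^2=2I$. It remains to choose $D$ so that $U_1,U_2,U_3$ are isometries too.

Define operators $A,B_1,B_2$ on $\cL$, depending on $D$, by
\[
 A=SR_-V'e^*,\qquad \begin{pmatrix}B_1\\ B_2\end{pmatrix}=R_+V''e^*.
\]
Writing $D=(D_{ab})_{a,b=1}^2$, we obtain
\begin{equation}\label{eq:gram}
\begin{split}
 3U_j^*U_j={}&SS^*-SDS^*+eV^*Ve^*+A+A^*+2I+D_{11}+D_{22}\\
 &+\zeta^j\bigl(D_{12}+B_1^*+B_2\bigr)+\zeta^{-j}\bigl(D_{12}+B_1^*+B_2\bigr)^*.
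\end{split}
\end{equation}
Consider the map
\[
 \Phi(D)=\begin{pmatrix}P&Q\\ Q^*&P\end{pmatrix},\qquad
 \begin{aligned}
 P&=\tfrac12\bigl(SDS^*+e(I-V^*V)e^*-A-A^*\bigr),\\
 Q&=-B_1^*-B_2.
 \end{aligned}
\]
If $\Phi(D)=D$, then the right-hand side of \eqref{eq:gram} equals $SS^*+ee^*+2I=3I$, as required.

We check that $\Phi$ is a contraction of the set of self-adjoint $D$ with $\|D\|\le7/8$. With respect to $\cL=\ran S\oplus\ran e$, the operator $SDS^*+e(I-V^*V)e^*$ is block diagonal, and its norm is at most one. The operator $A$ has a single off-diagonal block, so $\|A+A^*\|=\|A\|$. The same holds for the difference of two such operators. Each of $A,B_1,B_2$ has norm at most $\sqrt{15/8}/10<0.14$. Hence
\[
 \|\Phi(D)\|\le\tfrac12(1+0.14)+0.28=0.85<7/8.
\]
Next, if $R,\widetilde R\ge8^{-1/2}I$, then
\[
 R-\widetilde R=\int_0^\infty\exp(-tR)\,(R^2-\widetilde R^2)\exp(-t\widetilde R)\,dt,
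\]
so $\|R-\widetilde R\|\le\sqrt2\,\|R^2-\widetilde R^2\|$. Thus $A,B_1,B_2$ are Lipschitz functions of $D$ with constan$t$ $\sqrt2/10<0.15$. The Lipschitz constant of $\Phi$ is at most $\frac12(1+0.15)+0.3<1$, and Banach's theorem gives a fixed point.

Finally, the lower component of each $U_i$ is injective. This is clear for $i=4,5$, and for $j\le3$ we have $\|R_+w_jx+V''e^*x\|\ge(\frac12-\frac1{10})\|x\|$. Each range therefore meets $\cL^2\oplus0$ trivially, and so has infinite codimension.
\end{proof}

To prove Theorem~\ref{thm:five}, take a Naimark dilation $M=J^*EJ$ and apply Proposition~\ref{prop:tree} with $V=J^*/10$. Set
\[
 E_i(\Delta)=U_i\widehat{E(\Delta)}U_i^*\quad(\Delta\subset\Omega),\qquad E_i(\{\ast\})=I-U_iU_i^*.
\]
These are observables because the $U_i$ are isometries, and \eqref{eq:tree} gives \eqref{eq:five}. \qed

\subsection{Proof of Theorem~\ref{thm:four}}
Repeating an observable if necessary, suppose that four observables are $\infty$-stable. Let $\cA_1,\ldots,\cA_4$ be the abelian von Neumann algebras that they generate. For trace-class $X$, put
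\[
 \|X\|_{[i]}=\sup\bigl\{|\Tr(Xa)|:a\in\cA_i,\ \|a\|\le1\bigr\}.
\]
This seminorm dominates the total variation of the $i$th outcome measure. It also dominates $|\Tr X|$, is at most $\|X\|_1$, and is unchanged by taking adjoints. Splitting $X$ into real and imaginary parts and subtracting multiples of a fixed state, we find a constant $C$ with
\begin{equation}\label{eq:hyp}
 \|X\|\le C\sum_{i=1}^4\|X\|_{[i]}\qquad\text{for all trace-class }X.
\end{equation}
We first extract two kinds of relations from this inequality.

\begin{proposition}\label{prop:relations}
After replacing the $\cA_i$ by unital von Neumann subalgebras and enlarging $C$, inequality \eqref{eq:hyp} still holds, and there are self-adjoint $a_i,b_{i,n}\in\cA_i$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The sum $\sum_ia_i$ is compact. Every eigenvector of $a_i$ lies in the closed span of the ranges of the minimal projections of $\cA_i$.
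\item We have $\max_i\|b_{i,n}\|=1$ and $\|\sum_ib_{i,n}\|\to0$. For each $i$, $b_{i,n}\to0$ strongly.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The sums $\sum_ih_i$, with $h_i\in\cA_i$ self-adjoint and $\|h_i\|\le C$, form a convex weak$^*$ compact set. Its support function at a self-adjoint trace-class $X$ is $C\sum_i\|X\|_{[i]}$. By \eqref{eq:hyp} and separation, it contains every self-adjoint $T$ with $\|T\|_1\le1$. Choose a sequence $(T_k)$ that is trace-norm dense among these $T$, and write $T_k=\sum_ih_{i,k}$ in this way.

Replace $\cA_i$ by the unital von Neumann algebra generated by the $h_{i,k}$. For self-adjoint $X$ we have $\|X\|=\sup_k|\Tr(XT_k)|$, so \eqref{eq:hyp} remains true with $2C$ in place of $C$.

Let $F_i$ be the joint spectral measure of $(h_{i,k})_k$, defined on a cube $[-C,C]^\N$. Fix a state $\rho_0$ with trivial kernel, and put $\nu_i=\mu^{F_i}_{\rho_0}$. The functional calculus identifies $\cA_i$ with $L^\infty(\nu_i)$, and $\|X\|_{[i]}=\|\mu^{F_i}_X\|_{\TV}$. Let $\nu_i^c$ be the atomless part of $\nu_i$.

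For $t$ uniformly distributed in $[0,1]^\N$, set $f_t(x)=\sum_k2^{-k}t_kx_k$. If $x\ne x'$, then $f_t(x)\ne f_t(x')$ almost surely. The diagonal is null for $\nu_i^c\times\nu_i^c$. By Fubini's theorem there is therefore a $t$ such that, for each $i$,
\[
 (\nu_i^c\times\nu_i^c)\{(x,x'):f_t(x)=f_t(x')\}=0.
\]
Every level set of this $f_t$ is $\nu_i^c$-null. The operators $a_i=\sum_k2^{-k}t_kh_{i,k}$ thus have the stated property of eigenvectors, and their sum $\sum_k2^{-k}t_kT_k$ is compact.

(b) Let $\mathcal X$ be the real Banach space of quadruples of self-adjoint $h_i\in\cA_i$, with the maximum norm, and let $\Sigma(h)=\sum_ih_i$. We claim that $\Sigma$ is not bounded below on any closed subspace of finite codimension. Otherwise its range is closed. Its preadjoint $X\mapsto(\mu_X^{F_i})_i$ then has closed range, and is injective by \eqref{eq:hyp}. Hence $F_1,\ldots,F_4$ are $1$-stable, contrary to Lemma~\ref{lem:limit}.

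Fix $n$ and put $q=n^2+1$. Using the claim, choose successively unit vectors $r_1,\ldots,r_q\in\mathcal X$ and functionals $\ell_1,\ldots,\ell_q$ of norm one such that
\[
 \|\Sigma r_j\|\le2^{-q}/n,\qquad \ell_j(r_j)=1,\qquad \ell_j(r_k)=0\quad(j<k).
\]
For $r=\sum_jc_jr_j$, induction gives $|c_j|\le2^{j-1}\|r\|$. Thus $\|\Sigma r\|\le\|r\|/n$ on the $q$-dimensional span of the $r_j$.

Regard $\mathcal X$ as the real space $L^\infty(\nu)$, where $\nu$ is the average of the $\nu_i$ on the disjoint union of the four cubes. We use Grothendieck's argument \cite[Theorem 5.2]{Rudin}. Suppose that $\|r\|\le n\|r\|_{L^2(\nu)}$ throughout the span, and let $g_1,\ldots,g_q$ be an $L^2$-orthonormal basis of it. Testing a countable dense set of coefficient vectors gives $\sum_jg_j^2\le n^2$ almost everywhere. Integration gives $q\le n^2$, which is false.

So the span contains a quadruple $(b_{i,n})_i$ of norm one whose $L^2(\nu)$ norm is less than $1/n$. Then $\Tr(\rho_0b_{i,n}^2)\to0$. Since the $b_{i,n}$ are bounded and $\rho_0$ has trivial kernel, they tend to zero strongly.
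\end{proof}

We now pass to the ultrapower. Let $\beta_i$ be the operator on $\cH_\omega$ given by $(b_{i,n})_n$, and define
\[
 Y_i=\Bigl\{\xi\in\cH_\omega:\ \lim_{n\to\omega}\|\xi_n\theta^*\|_{[i]}=0\ \text{ for every }\theta\in\cH\Bigr\}.
\]
Here $\|\xi_n\theta^*\|_{[i]}$ is the supremum of $|\theta^*a\xi_n|$ over contractions $a\in\cA_i$. It suffices to test the condition on a set of vectors $\theta$ with dense span. The set $Y_i$ is a closed subspace of $\cH^0_\omega$, invariant under $\cA_i$. The $\beta_i$ are self-adjoint and not all zero, $\beta_i$ commutes with $a_i$, and
\begin{equation}\label{eq:relations}
 \sum_{i=1}^4\beta_i=0,\qquad \ran\beta_i\subset Y_i,\qquad \sum_{i=1}^4a_i=0\ \text{ on }\cH^0_\omega.
\end{equation}
The inclusion holds because $\|(b_{i,n}\xi_n)\theta^*\|_{[i]}\le\|\xi_n\|\,\|b_{i,n}\theta\|$.

\begin{lemma}\label{lem:eigen}
Every eigenvector of $a_i$ in $\cH^0_\omega$ belongs to $Y_i$. In particular, $Y_i\ne0$.
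\end{lemma}

\begin{proof}
Let $\xi\in\cH^0_\omega$ be an eigenvector with eigenvalue $\alpha\in\R$. If $\theta=(a_i-\alpha)\theta'$, then $\|\xi_n\theta^*\|_{[i]}\le\|\theta'\|\,\|(a_i-\alpha)\xi_n\|$. If $\theta$ is in the range of a minimal projection of $\cA_i$, then $\|\xi_n\theta^*\|_{[i]}=|\theta^*\xi_n|$. Both quantities tend to zero along $\omega$. These two kinds of $\theta$ have dense span by Proposition~\ref{prop:relations}(a).
\end{proof}

Call a finite-rank operator on $\cH_\omega$ \emph{$i$-invisible} if it is a finite sum of terms of two kinds: operators $\xi\eta^*$ with $\xi\in Y_i$ or $\eta\in Y_i$, and commutators $[a_i,\xi\eta^*]$ with $\xi,\eta$ arbitrary.

\begin{lemma}\label{lem:invisible}
A finite-rank operator that is $i$-invisible for all $i=1,\ldots,4$ is zero.
\end{lemma}

\begin{proof}
Given $X=\sum_s\xi^s(\eta^s)^*$, use separate indices for the two factors and put $X_{nm}=\sum_s\xi^s_n(\eta^s_m)^*$. The singular values of such a sum depend continuously on the Gram matrix of the left vectors and that of the right vectors, and on nothing else. Hence
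\[
 \lim_{n\to\omega}\lim_{m\to\omega}\|X_{nm}\|_p=\|X\|_p\qquad(p=1,\infty).
\]
The case $p=1$ shows that $|X|_i=\lim_{n\to\omega}\lim_{m\to\omega}\|X_{nm}\|_{[i]}$ does not depend on the representation of $X$. It is a seminorm, and \eqref{eq:hyp} gives $\|X\|\le C\sum_i|X|_i$.

We must show that $|\cdot|_i$ vanishes on each permitted term. For commutators this holds because $\cA_i$ is abelian. For $\xi\eta^*$ with $\eta\in Y_i$, the inner limit is already zero.

Suppose then that $\xi\in Y_i$ and $|\xi\eta^*|_i>\varepsilon>0$, where $\|\xi_n\|,\|\eta_m\|\le1$. Given $q$, choose successively $n_1,\ldots,n_q$ such that
\[
 \lim_{m\to\omega}\|\xi_{n_k}\eta_m^*\|_{[i]}>\varepsilon,\qquad \|\xi_{n_k}\xi_{n_j}^*\|_{[i]}\le1/q\quad(j<k).
\]
There are then a single index $m$ and contractions $u_1,\ldots,u_q\in\cA_i$ with $\eta_m^*u_k\xi_{n_k}>\varepsilon$ for all $k$. It follows that
\[
 q\varepsilon\le\Bigl\|\sum_ku_k\xi_{n_k}\Bigr\|\le\sqrt{2q},
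\]
which fails for large $q$.
\end{proof}

\begin{proposition}\label{prop:forbidden}
Let $\{i,j,k,l\}=\{1,2,3,4\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item At least one of $Y_i\cap Y_j$ and $Y_k\cap Y_l$ is zero.
\item $Y_i\cap Y_j\cap(Y_k+Y_l)=0$.
\item There are no $\lambda\in\C$ and nonzero $\xi,\xi'\in Y_i\cap Y_j$ such that both $(a_k+a_l-\lambda)\xi$ and $(a_k+a_l-\bar\lambda)\xi'$ belong to $Y_k+Y_l$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\xi\in Y_i\cap Y_j$ and $\eta\in Y_k\cap Y_l$, then $\xi\eta^*=0$ by Lemma~\ref{lem:invisible}.

(b) No nonzero $\xi$ lies in three of the subspaces. Indeed, the fourth contains some $\eta\ne0$, and $\xi\eta^*$ would contradict Lemma~\ref{lem:invisible}. Now suppose that $0\ne\xi=y_k+y_l\in Y_i\cap Y_j$, with $y_k\in Y_k$ and $y_l\in Y_l$. The operator
\[
 y_ky_l^*-y_ly_k^*=\xi y_l^*-y_l\xi^*
\]
is invisible for all four indices, so it is zero. Thus $y_k$ and $y_l$ are linearly dependent. Then $\xi$ lies in $Y_k$ or in $Y_l$, which we have just excluded.

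(c) Suppose that $(a_k+a_l-\lambda)\xi=y_k+y_l$ and $(a_k+a_l-\bar\lambda)\xi'=y_k'+y_l'$, with summands in $Y_k$ and $Y_l$. Put
\[
 \eta=a_k\xi-y_k=(\lambda-a_l)\xi+y_l,\qquad
 \eta'=a_k\xi'-y'_k=(\bar\lambda-a_l)\xi'+y'_l,
\]
and $X=\eta\xi'^*-\xi\eta'^*$. This operator is $i$-invisible and $j$-invisible, and
\[
 X=[a_k,\xi\xi'^*]-y_k\xi'^*+\xi y_k'^*=-[a_l,\xi\xi'^*]+y_l\xi'^*-\xi y_l'^*.
\]
So $X=0$, and $\eta=\alpha\xi$ for some scalar $\alpha$. This means that $(a_k-\alpha)\xi\in Y_k$. Let $\xi^\perp\in\cH^0_\omega$ be the component of $\xi$ orthogonal to $Y_k$. As $Y_k$ reduces $a_k$, we have $a_k\xi^\perp=\alpha\xi^\perp$. Lemma~\ref{lem:eigen} forces $\xi^\perp=0$. Hence $\xi\in Y_k$, contrary to (b).
\end{proof}

A diagonal argument turns approximate configurations into exact ones.

\begin{lemma}\label{lem:diagonal}
Let $(v_1^{(m)},\ldots,v_q^{(m)})$, $m\ge1$, be a bounded sequence of $q$-tuples in $\cH_\omega$. Fix finitely many expressions $\sum_sT_sv_s$, with each $T_s$ a bounded operator on $\cH$. After passing to a subsequence, there is a tuple $(v_1,\ldots,v_q)$ at which the norm of each expression equals the limit of its norms along the sequence. Moreover, $v_s\in Y_i$ whenever $v_s^{(m)}\in Y_i$ for all $m$.
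\end{lemma}

\begin{proof}
Pass to a subsequence along which the norms converge, and choose uniformly bounded representatives $(v^{(m)}_{s,n})_n$. Let $(\theta_r)$ be dense in $\cH$. For each $m$, choose an index $n(m)$ at which the norms of the expressions are within $1/m$ of their limits along $\omega$, and at which $\|v^{(m)}_{s,n(m)}\theta_r^*\|_{[i]}\le1/m$ whenever $r\le m$ and $v_s^{(m)}\in Y_i$. These are finitely many conditions, each holding on a set in $\omega$. Take $v_s=(v^{(m)}_{s,n(m)})_m$.
\end{proof}

There are three ways to split $\{1,2,3,4\}$ into two pairs. By Proposition~\ref{prop:forbidden}(a), in each splitting we can select a pair $\{k,l\}$ with $Y_k\cap Y_l=0$. We fix these three \emph{selected pairs}.

\begin{proposition}\label{prop:dominate}
Let $\{k,l\}$ be a selected pair and $\{i,j\}$ its complement. Put $\Lambda=\beta_i+\beta_j=-\beta_k-\beta_l$. Then the ranges of all four operators $\beta_s$ lie in $Y_k+Y_l$, and there is a constant $c$ such that
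\[
 \|\beta_s\varphi\|\le c\,\|\Lambda\varphi\|\qquad(\varphi\in\cH_\omega,\ s=1,\ldots,4).
\]
\end{proposition}

\begin{proof}
Since $Y_k\cap Y_l=0$, Lemma~\ref{lem:diagonal} gives a constant $c$ with
\begin{equation}\label{eq:angle1}
 \|y_k\|+\|y_l\|\le c\,\|y_k+y_l\|\qquad(y_k\in Y_k,\ y_l\in Y_l).
\end{equation}
So $Y_k+Y_l$ is closed, and bounded sequences in it have bounded components. A second application of the lemma, together with Proposition~\ref{prop:forbidden}(b), gives after enlarging $c$
\begin{equation}\label{eq:angle2}
 \|y_i\|\le c\,\bigl(\|y_i+y_j\|+\dist(y_i,Y_k+Y_l)\bigr)\qquad(y_i\in Y_i,\ y_j\in Y_j).
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\ker\Lambda$. Since $(\ker\Lambda)^\perp=\overline{\ran\Lambda}\subset Y_k+Y_l$, we have
\begin{equation}\label{eq:dist}
 \dist(\eta,Y_k+Y_l)\le\|\Pi\eta\|\qquad(\eta\in\cH_\omega).
\end{equation}
We claim that $\beta_i$ vanishes on $\ker\Lambda$. On that space consider the self-adjoint operators
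\[
 \Gamma=\Pi\beta_i,\qquad G=\Pi(a_j\beta_j-a_i\beta_i).
\]
For $\varphi\in\ker\Lambda$, the vector $\xi=\beta_i\varphi=-\beta_j\varphi$ lies in $Y_i\cap Y_j$. By \eqref{eq:relations}, \eqref{eq:angle2} and \eqref{eq:dist},
\begin{equation}\label{eq:GG}
 \Gamma\varphi=\Pi\xi,\qquad G\varphi=\Pi(a_k+a_l)\xi,\qquad \|\Gamma\varphi\|\le\|\xi\|\le c\,\|\Gamma\varphi\|.
\end{equation}
If $\Gamma\ne0$, Lemma~\ref{lem:pencil} therefore applies. It yields $\lambda\in\C$ and vectors $\xi^{(m)},\xi'^{(m)}\in Y_i\cap Y_j$, with norms in $[1,c]$, such that
\[
 \Pi(a_k+a_l-\lambda)\xi^{(m)}\to0,\qquad \Pi(a_k+a_l-\bar\lambda)\xi'^{(m)}\to0.
\]
By \eqref{eq:dist}, \eqref{eq:angle1} and Lemma~\ref{lem:diagonal}, this produces the configuration excluded by Proposition~\ref{prop:forbidden}(c). Hence $\Gamma=0$, and \eqref{eq:GG} proves the claim.

Taking orthogonal complements gives $\ran\beta_i\subset Y_k+Y_l$. Then \eqref{eq:angle2} gives $\|\beta_i\varphi\|\le c\|\Lambda\varphi\|$ for all $\varphi$. The assertions for $\beta_j=\Lambda-\beta_i$ follow with a larger constant, and those for $\beta_k$ and $\beta_l$ follow from \eqref{eq:relations} and \eqref{eq:angle1}.
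\end{proof}

We can now finish the proof. Put $\Gamma=\beta_1+\beta_2$ and $G=\beta_1+\beta_3$. Proposition~\ref{prop:dominate}, applied to the splitting $\{1,2\},\{3,4\}$, gives $\|\beta_s\varphi\|\le c\|\Gamma\varphi\|$ for all $s$. In particular $\Gamma\ne0$, and Lemma~\ref{lem:pencil} provides $\lambda$, $(\varphi_m)$ and $(\varphi_m')$.

Apply Lemma~\ref{lem:diagonal} to the bounded sequences $\beta_s\varphi_m$ and $\beta_s\varphi_m'$, together with the components of $\Gamma\varphi_m$ in $Y_k+Y_l$ for the three selected pairs. We obtain vectors $y_s,y_s'\in Y_s$ and unit vectors $u,u'$ with
\[
 \begin{aligned}
 \textstyle\sum_sy_s&=0,&\qquad y_1+y_2&=u,&\qquad y_1+y_3&=\lambda u,\\
 \textstyle\sum_sy'_s&=0,& y'_1+y'_2&=u',& y'_1+y'_3&=\bar\lambda u'.
 \end{aligned}
\]
In addition, $u\in Y_k+Y_l$ for every selected pair $\{k,l\}$. For every $\kappa\in\C$,
\[
 X:=y_1u'^*-uy_1'^*=(y_1-\kappa u)u'^*-u(y_1'-\bar\kappa u')^*.
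\]
For $\kappa=0,1,\lambda,1+\lambda$, the vector $y_1-\kappa u$ equals $y_1,-y_2,-y_3,y_4$, respectively, and $y_1'-\bar\kappa u'$ equals the corresponding primed vector. Hence $X$ is invisible for all four indices, and $X=0$ by Lemma~\ref{lem:invisible}.

It follows that $y_1$, and therefore each $y_s$, is a multiple of $u$. The $y_s$ sum to zero and are not all zero, so at least two of them are nonzero. Thus $u\in Y_i\cap Y_j$ for some $i\ne j$. The pair $\{i,j\}$ cannot be selected, so its complement $\{k,l\}$ is, and $u\in Y_k+Y_l$. This contradicts Proposition~\ref{prop:forbidden}(b) and proves Theorem~\ref{thm:four}. \qed

\section{Discussion}
The number of observables needed to determine all states on $\C^d$ grows without bound. On a separable infinite-dimensional space, five give a Lipschitz bound in the best possible Schatten norm, and four give no Lipschitz bound in any Schatten norm. Since three observables suffice for uniformly stable recovery of pure states \cite{LOPT}, the passage to mixed states costs only two more.

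The observables constructed here come from a fixed-point iteration and an abstract identification of Hilbert spaces. We do not claim that they have a simple physical implementation, and we have not optimized the constants $100$ and $300$. It would be interesting to know whether position and momentum can both belong to a stable family of five.

Theorem~\ref{thm:four} concerns Lipschitz estimates, which enter through the duality argument in Proposition~\ref{prop:relations}. It leaves open whether four observables can determine all states with a weaker uniform modulus of continuity. It also leaves open whether five bases are necessary in Corollary~\ref{cor:frames}.

\end{document}
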